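# Perceptron capacity at finite precision: water-filling and hardness for correlated patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** A perceptron with real weights stores two randomly labeled patterns per unit of rank of the pattern matrix, whatever the nonzero singular values are. We ask what replaces the rank when each of the $N$ weights has only $b$ bits. For the rotationally invariant ensemble of Shinzato and Kabashima, we prove that it is the number of components kept by Shannon's reverse water-filling at rate $bN$. The result covers every spectrum and includes binary weights, and it is sharp as the number of bits per pattern grows. Efficient learning is governed by a different quantity, the numerical rank at tolerance $2^{-b}$, up to polynomial factors in the tolerance. Linear programming succeeds up to twice this rank, and going further is as hard as a worst-case lattice problem. The thresholds are evaluated for several spectra.

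## 1. Introduction

The number of randomly labeled patterns that a perceptron can classify is a basic measure of its power. For $N$ real weights and $p$ patterns in general position, the critical value of $\alpha=p/N$ is 2 [1, 2]. For binary weights and independent Gaussian patterns it is about 0.833, as predicted in [3] and established with computer assistance in [4–6]. Weights with several levels were studied by the replica method in [7].

Less is known when the patterns are correlated. Shinzato and Kabashima [8] considered pattern matrices with random singular vectors and a prescribed spectrum $\rho$. For real weights they found $\alpha_c=2c$, where $cN$ is the rank, independently of the rest of $\rho$. They also gave evidence that the capacity of binary weights does depend on $\rho$. The free energy of their spherical model has recently been determined [9], but we know of no law describing how the spectrum limits discrete weights.

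The formula $\alpha_c=2c$ is discontinuous. An arbitrarily small perturbation restores full rank and raises the capacity to 2, because real weights can cancel the dominant directions to any accuracy. Weights with $b$ bits cannot do this. We show that for them the formula becomes

$$
\alpha_c\simeq 2\rho\big([\theta,\infty)\big),\qquad\text{where}\qquad \frac12\int_\theta^\infty\log_2\frac{\lambda}{\theta}\,\rho(d\lambda)=b. \tag{1}
$$

The second equation is the reverse water-filling condition of rate-distortion theory [10]. We also show that, under a standard lattice assumption, polynomial-time learning stops at a higher water level, $\theta\approx 2^{-2b}\lambda_{\max}$.

Section 2 defines the problem, and section 3 states and proves the two main theorems. The closest earlier work lies in two other areas. First, water-filling is the benchmark for compressing the weights of a linear layer [11, 12]. There the code is designed and the loss is quadratic, whereas here the grid is fixed and every pattern must be classified correctly. Second, the existence of discrete vectors with a very small Gaussian image is studied in [13], and the difficulty of finding them is derived from lattice problems in [14, 15]. We use the reduction idea of [14]. That paper asks whether the one-sided binary perceptron is also hard. We answer this for correlated patterns; the case of independent patterns remains open. Section 4 gives examples and section 5 is a summary. Two longer proofs are placed in the appendices.

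## 2. Problem definition

As in [8], the $p\times N$ pattern matrix is

$$
X=U^{\rm T}DV,
$$

where $U$ and $V$ are independent Haar orthogonal matrices. The matrix $D$ is deterministic and diagonal, with entries $d_1\ge\dots\ge d_n\ge0$, where $n=\min(p,N)$ and $d_1>0$. We put $d_j=0$ for $j>n$. The labels $y_\mu=\pm1$ are independent and uniform.

Each weight belongs to an alphabet $\Sigma$ of $M$ levels. Either $\Sigma=\{-1,1\}$, with $M=2$ and $L=1$, or $\Sigma=\{-L,\dots,L\}$, with $M=2L+1$. We write $\log$ for $\log_2$ and set $b=\log M$.

The matrix $O={\rm diag}(y)U^{\rm T}$ is Haar distributed and independent of $V$. The *margins* of $w$ are the coordinates of $ODVw$. A vector $w\in\Sigma^N$ is a *solution* if all its margins are positive.

We use two effective ranks. Let

$$
R(k)=\sum_{j\le k}\log\frac{d_j}{d_k},\qquad r(B)=\max\{k\le n:\ d_k>0,\ R(k)\le B\}.
$$

The nondecreasing function $R(k)$ is the rate of a Gaussian source with variances $d_j^2$ at water level $d_k^2$. We therefore call $r(B)$ the *water-filling rank*. For $d_m>0$, the *numerical rank* at tolerance $\tau$, relative to $d_m$, is

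$$
\hat r_m(\tau)=\#\{j:\ d_j\ge\tau d_m\}.
$$

Inequalities between vectors are coordinatewise, and $|\cdot|$ is the Euclidean norm. We identify $\mathbb R^k$ with the first $k$ coordinates of a larger space, and write $z_{>k}$ for the remaining part of a vector $z$. The first $k$ rows of $V$ form the matrix $V_k$. The *cone generated* by a finite set consists of the nonnegative multiples of its elements; it need not be convex. Throughout, $0<\epsilon<1/2$.

Our question is how $D$ and $b$ determine whether a solution exists, and whether one can be found efficiently.

## 3. Analysis

### 3.1. A generalization of Cover's theorem

We begin with a standard quantitative form of the transition at $p=2k$.

**Lemma 1.** *For each $\delta>0$ there is $\kappa\in(0,1)$ such that, for large $p$, each of the following holds with probability at least $1-e^{-\kappa p}$.*

*(a) If $k\le(1/2-\delta)p$, then every $z\in\mathbb R^p$ with $Oz\ge0$ satisfies $|z_{>k}|\ge\kappa|z|$.*

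*(b) If $k\ge(1/2+\delta)p$, then some $z\in\mathbb R^k$ with $|z|\le\sqrt p$ satisfies $Oz\ge\kappa\mathbf 1$.*

*Proof.* The subspace $\mathcal E=O\mathbb R^k$ has the law of the kernel of a $(p-k)\times p$ standard Gaussian matrix $G$. Gordon's inequality [16] gives

$$
\mathbb E\min_{x\ge0,\,|x|=1}|Gx|\ \ge\ \sqrt{p-k-1}-\sqrt{p/2}.
$$

The minimum is a 1-Lipschitz function of $G$, and $\|G\|\le3\sqrt p$ except with exponentially small probability. Since ${\rm dist}(x,\ker G)\ge|Gx|/\|G\|$, Gaussian concentration proves (a).

For (b), apply (a) to $\mathcal E^\perp$. The projection onto $\mathcal E$ then satisfies $|P_{\mathcal E}x|\ge\kappa|x|$ for all $x\ge0$. By the minimax theorem,

$$
\max_{\Delta\in\mathcal E,\,|\Delta|\le\sqrt p}\ \min_\mu\Delta_\mu=\min_{x\ge0,\,\sum x_\mu=1}\sqrt p\,|P_{\mathcal E}x|\ \ge\kappa.\qquad\square
$$

The next statement shows that $\mathbb R^k$ can be replaced in (b) by any set that approximates it well on average.

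**Proposition 1.** *For all $\delta,\epsilon>0$ there are $\eta>0$ and $p_0$ with the following property. Let $p\ge p_0$ and $(1/2+\delta)p\le k\le p$. Let $S\subset\mathbb R^p$ be a cone such that*

$$
\mathbb E\,{\rm dist}(g,S)\le\eta\sqrt p
$$

*for a standard Gaussian vector $g$ in $\mathbb R^k$. Then, with probability at least $1-\epsilon$, some $z\in S$ satisfies $Oz>0$.*

Rounding a real solution to $S$ would leave a small positive fraction of errors. The point of the proposition is that an exact solution exists although $\eta$ does not decrease with $p$. The proof is in appendix A.

### 3.2. Storage capacity

**Theorem 1.** *For every $\epsilon$ there is a constant $C$ such that the following holds for all $N$, $\Sigma$, $D$ and $p$ with $C\le p\le bN/C$.*

*(a) If $p\le(2-\epsilon)\,r\big((1-\epsilon)bN\big)$, a solution exists with probability at least $1-\epsilon$.*

*(b) If $p\ge(2+\epsilon)\,r\big((1+\epsilon)bN\big)$, a solution exists with probability at most $\epsilon$.*

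This is the precise meaning of (1). The hypothesis $p\le bN/C$ is met when the precision is high. It is also met for binary weights when the correlations are strong enough to make $r$ small compared with $N$.

The proof of (a) rests on the fact that the randomly rotated grid is a good quantizer at the water-filling rate.

**Proposition 2.** *For all $\eta,\epsilon\in(0,1/2)$ there is $C'$ with the following property. Let $C'\le n\le N$, and let $A={\rm diag}(a_1,\dots,a_n)$ satisfy $a_j\ge1$ and*

$$
\log\det A+C'n\le(1-\epsilon)bN. \tag{2}
$$

*Let $S'$ be the cone generated by $AV_n\Sigma^N$. With probability at least $1-\epsilon$ over $V$, a standard Gaussian vector $g\in\mathbb R^n$ satisfies $\mathbb E_g\,{\rm dist}(g,S')\le\eta\sqrt n$.*

The proof is in appendix B.

*Proof of Theorem 1(a).* Let $k=r((1-\epsilon)bN)$, so that $n\ge k\ge(1/2+\epsilon/4)p$. Take $\eta<1$ from Proposition 1, with $\delta=\epsilon/4$ and failure probability $\epsilon/2$. Put

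$$
a_j=d_j/d_k\quad(j\le k),\qquad a_j=2/\eta\quad(k<j\le n).
$$

Then $\log\det A\le(1-\epsilon)bN+p\log(2/\eta)$. If $C$ is large, Proposition 2 applies with parameters $\eta/2$ and $\epsilon/2$.

The cone $S$ generated by $DV\Sigma^N$ equals $HS'$, where $H={\rm diag}(d_j/(d_ka_j))$. The first $k$ diagonal entries of $H$ are 1, and the others are at most $\eta/2$. Hence, for $g\in\mathbb R^n$,

$$
{\rm dist}(g_{\le k},S)\le|g_{\le k}-Hg|+{\rm dist}(Hg,HS')\le\tfrac\eta2|g|+{\rm dist}(g,S').
$$

With probability at least $1-\epsilon/2$ over $V$, the expectation of the right side is at most $\eta\sqrt p$. Since $O$ is independent of $V$, Proposition 1 completes the proof. $\square$

*Proof of Theorem 1(b).* Let $k=\lfloor p/(2+\epsilon)\rfloor+1$. For large $p$, Lemma 1(a) applies with $\delta=\epsilon/6$, and we work on its event. If $d_k=0$, then $(DVw)_{>k}=0$ for every $w$, so there is no solution. Otherwise $R(k)>(1+\epsilon)bN$.

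Put $a_j=\max(d_j/d_k,1)$ for $j\le n$, so that $\det A=2^{R(k)}$. If $w$ is a solution and $x=V_nw$, the lemma gives $|DVw|\le d_k|x|/\kappa$. Therefore

$$
|Ax|\le(2/\kappa)|x|. \tag{3}
$$

For fixed $w\ne0$, the direction of $x$ is uniform. The part of the unit ball on which (3) holds lies in the ellipsoid $\{|Ax|\le2/\kappa\}$. Thus (3) has probability at most $(2/\kappa)^n/\det A$. A union bound over $w$ shows that a solution exists with probability at most

$$
e^{-\kappa p}+(2/\kappa)^p\,2^{-\epsilon bN},
$$

which is at most $\epsilon$ when $C$ is large. $\square$

### 3.3. Efficient learning and its limit

We now consider sequences of problems indexed by $N$, with $p\to\infty$ and $d_1=1$. We assume that $p$, $b$ and $\log(1/d_j)$, for $d_j\neq0$, are at most polynomial in $N$, and that the parameters can be computed in polynomial time. An algorithm receives the labels and polynomially many digits of the entries of $X$.

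In the problem ${\rm SIVP}_\gamma$, one is given an $m$-dimensional lattice and must find $m$ independent lattice vectors whose maximal length is within a factor $\gamma$ of the optimum. No polynomial-time algorithm is known for $\gamma\le2^{m^{1-\delta}}$, for any fixed $\delta>0$. Its hardness is a standard assumption in cryptography [17].

**Theorem 2.** *Fix $\epsilon$.*

*(a) If $p\le(2-\epsilon)\,\hat r_1\big(M^{-1}\sqrt{p/N}\,\ln^2N\big)$, linear programming followed by random rounding finds a solution with probability $1-o(1)$.*

*(b) Fix a rational $\nu\in(0,1)$ and put $m=\lceil N^\nu\rceil$. There is an integer $c_0=c_0(\nu)$ with the following property. Suppose that $d_m>0$ and*

$$
p\ge(2+\epsilon)\,\hat r_m\big(M^{-1}N^{-c_0}\big).
$$

*If a randomized polynomial-time algorithm finds a solution with probability at least $N^{-O(1)}$, then ${\rm SIVP}_\gamma$ with $\gamma=Mm^{O(1)}$ can be solved in randomized polynomial time on all lattices of dimension $m$.*

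*(c) If $b\ge N/\epsilon$ and $p\le(2-\epsilon)\,r((1-\epsilon)bN)$, linear programming followed by lattice reduction finds a solution in polynomial time with probability $1-o(1)$.*

Parts (a) and (b) match whenever the numerical rank is insensitive, to leading order, to polynomial changes in the tolerance and to the replacement of $d_1$ by $d_m$. Part (c) shows that the gap between storage and learning closes at very high precision. The inequalities in (a) and (c) will hold with room to spare, so truncating the input does not affect them.

*Proof of (a).* Let $k$ be the numerical rank in the statement; note that $p\le2k\le2N$. Take $z$ from Lemma 1(b), and put $x=V^{\rm T}D^+z$, where $D^+$ is the pseudoinverse. Then $|x|\le\sqrt p/d_k$, and all margins of $x$ are at least $\kappa$.

Since $z$ depends only on $O$, the direction of $x$ is uniform. Hence $\|x\|_\infty\le2|x|\sqrt{\ln N/N}$ with probability $1-o(1)$. Maximizing the least margin over $[-L,L]^N$ is a linear program. Because $L\ge M/3$, its value is at least

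$$
\frac{\kappa Ld_k}{2}\sqrt{\frac{N}{p\ln N}}\ \ge\ \frac\kappa6(\ln N)^{3/2}.
$$

Round the coordinates of the optimizer to adjacent levels, independently and without bias. The rows of $X$ have norm at most 1. By Hoeffding's inequality, no margin changes by more than $2\sqrt{\ln N}$, except with probability $2pN^{-2}$. $\square$

*Proof of (b).* We use the theorem of Ajtai and Micciancio–Regev [18], in the form stated in [17, Theorem 4.1.2]:

> Let $m'$ be polynomial in $m$, let $\beta>0$, and let $Q\ge\beta\,{\rm poly}(m)$ for a sufficiently large polynomial. Suppose that, for uniform $K'\in\mathbb Z_Q^{m\times m'}$, one can find with non-negligible probability a nonzero $x\in\mathbb Z^{m'}$ with $K'x\equiv0\pmod Q$ and $|x|\le\beta$. Then one can solve ${\rm SIVP}_\gamma$ on all $m$-dimensional lattices, for some $\gamma=\beta\,{\rm poly}(m)$.

Every large $m$ equals $\lceil N^\nu\rceil$ for some $N$. Take $m'=N+m$ and $\beta=MN^3$, and let $Q$ be the power of two in $[MN^{c_0},2MN^{c_0})$. The condition on $Q$ holds if $c_0$ is large.

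Write $K'=[K_1\,|\,K_2]$ with $K_2$ square. With probability above $1/4$, $K_2$ is invertible modulo $Q$, and then $K=K_2^{-1}K_1$ is uniform. It suffices to find a nonzero integer vector $(w,e)$ of norm at most $\beta$ with $Kw+e\equiv0$.

We encode $K$ in the leading singular directions, following the idea in [14, section 1.1.3]. Let $\Xi$ be an $m\times N$ matrix with independent uniform entries in $[0,1)$. Draw each $G_{ij}$ from the normal law of variance $N^2$, conditioned on

$$
G_{ij}\equiv(K_{ij}+\Xi_{ij})/Q\pmod 1. \tag{4}
$$

Modulo 1, this normal law is exponentially close to uniform. Hence $G$ is exponentially close, in total variation, to a matrix of independent normal entries. Orthonormalize its rows to obtain $V_m$, complete them at random to $V$, and draw $U$ and $y$. Run the learning algorithm on $X=U^{\rm T}DV$. The required digits of $X$ can be sampled in polynomial time with negligible error.

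Let $k=\hat r_m(M^{-1}N^{-c_0})\ge m$. With non-negligible probability, the algorithm returns a solution $w$, the event of Lemma 1(a) holds, and $\|G\|\le3N^{3/2}$. Then

$$
d_m|V_mw|\le|DVw|\le d_{k+1}|w|/\kappa .
$$

Since $d_{k+1}<M^{-1}N^{-c_0}d_m$ and $|w|\le M\sqrt N$, we obtain

$$
|Gw|\le\|G\|\,|V_mw|\le3N^{2-c_0}/\kappa .
$$

By (4), the vector $e=\Xi w-QGw$ is integral and $Kw+e\equiv0\pmod Q$. Moreover $w\ne0$, and for large $N$,

$$
|w|+|e|\le M\sqrt N+MN^{3/2}+6MN^2/\kappa\le\beta.\qquad\square
$$

For (c), and again in appendix B, we need a counting bound. If $F\ge0$ is nonincreasing along rays from the origin and $\varrho>0$, then

$$
\mathbb E\sum_{v\in\mathbb Z^N,\ |v|\ge\varrho}F(Vv)\le\Big(1+\frac{\sqrt N}{2\varrho}\Big)^N\int_{\mathbb R^N}F. \tag{5}
$$

Indeed, the spherical average of $F$ is a mixture of indicators of centered balls. For a ball of radius $t\ge\varrho$, the bound follows because the unit cubes around its integer points lie in the ball of radius $t+\sqrt N/2$.

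*Proof of (c).* Let $k=r((1-\epsilon)bN)$. By Lemma 1(b), linear programming finds $w^*\in[-L/2,L/2]^N$ whose margins are all at least $\kappa Ld_k/(2\sqrt p)$. Define

$$
\|x\|_*^2=|x|^2+|Xx|^2/d_k^2 .
$$

Every $w\in\mathbb Z^N$ with $\|w-w^*\|_*<\kappa L/(2\sqrt p)$ is a solution.

Put $a_j=\max(d_j/d_k,1)$ for $j\le N$. Then $\|x\|_*\le\sqrt2\,|AVx|$ and $\det A\le M^{(1-\epsilon)N}$. The dual of the lattice $AV\mathbb Z^N$ is $A^{-1}V\mathbb Z^N$. By (5) with $\varrho=1$, the expected number of nonzero dual vectors of length at most $t$ is at most $(7tM^{1-\epsilon})^N$. With probability at least $1-2^{-N}$, there is thus none of length at most $M^{\epsilon-1}/14$.

Banaszczyk's theorem [19] bounds the product of the covering radius and the shortest dual length by $N/2$. The covering radius of $AV\mathbb Z^N$ is therefore at most $7NM^{1-\epsilon}$. Babai's algorithm [20] finds a closest lattice point up to a factor $2^{N/2}$. Applied in the norm $\|\cdot\|_*$, it returns $w$ with

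$$
\|w-w^*\|_*\le10N2^{N/2}M^{1-\epsilon}\le10N2^{-N/2}M .
$$

This is small enough for large $N$, because $p\le2N$ and $L\ge M/3$. $\square$

## 4. Examples

We fix a list $d_1\ge\dots\ge d_N$, let $X$ use its first $\min(p,N)$ entries, and give thresholds to leading order. Statements about the limits of efficient learning assume the hardness of SIVP.

### 4.1. Flat spectra

Suppose that $cN$ singular values equal 1 and the others vanish. Then $r(B)=\min(p,cN)$ for every $B\geq0$. As $N,b\to\infty$, Theorem 1 gives $\alpha_c=2c$, the value found in [8] for real weights.

This example also shows that the hypothesis $p\le bN/C$ cannot be dropped. For $c=1$, $b=1$ and $p=3N/2$, the rank condition of Theorem 1(a) holds, but the expected number of solutions is $2^{N-p}$.

### 4.2. Nearly rank deficient patterns vs. multilevel weights

Now let $0<c<1$, and replace the vanishing singular values by $2^{-ab}$. Then $R(k)=0$ for $k\le cN$, and $R(k)=acbN$ for larger $k$. Theorem 1 gives the storage capacity as $N,b\to\infty$. Theorem 2 gives the threshold of efficient learning when $\log N\ll b\le N^{1-\delta}$; here we take $\nu>1-\delta$.

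| Size of the perturbation | Storage capacity $\alpha_c$ | Efficient learning |
|---|---|---|
| $a<1$ | $2$ | $2$ |
| $1<a<1/c$ | $2$ | $2c$ |
| $a>1/c$ | $2c$ | $2c$ |

The discontinuity of the rank formula is thus resolved at the scale $2^{-b/c}$, far below the rounding error $2^{-b}$. Directions whose singular values lie between these two scales increase the capacity, but no efficient algorithm can exploit them.

A sharp computational threshold also occurs for binary weights, with a polynomial condition number. Let $\lceil\sqrt N\rceil$ singular values equal 1 and the others equal $N^{-c_0-1}$, where $c_0=c_0(1/2)$. Then $R(n)=O(\sqrt N\log N)$, so solutions exist with probability at least $1-\epsilon$ up to $p=N/C$. Efficient learning succeeds for $p\le(2-\epsilon)\sqrt N$ and fails for $p\ge(2+\epsilon)\sqrt N$. Only polynomial approximation factors for SIVP are involved here.

### 4.3. Decaying spectra

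For the power law $d_j^2=j^{-a}$, Stirling's formula gives $R(k)\simeq ak/(2\ln2)$. When $a\to\infty$ and $N/a\to\infty$,

$$
\alpha_c\simeq\min\Big\{2,\ \frac{4b\ln2}{a}\Big\}
$$

at every precision. In particular, binary weights have capacity $(4\ln2)/a$.

For the geometric spectrum $d_j=2^{-ab(j-1)/N}$, we have $R(k)=abk(k-1)/(2N)$. With $a$ fixed and $b$ in the range of section 4.2, the thresholds for storage and for efficient learning are

$$
\alpha_c=2\min\{1,\sqrt{2/a}\},\qquad \alpha_{\rm alg}=2\min\{1,1/a\}.
$$

Finally, for binary weights and $d_j=2^{1-j}$, the perceptron stores $2\sqrt{2N}$ patterns. For every fixed $\nu>0$, no polynomial-time algorithm learns $3N^\nu$ of them.

## 5. Summary

The rule of two patterns per unit of rank survives at finite precision, provided that the rank is suitably defined. Storage is governed by the water-filling rank, which pools the bits of all the weights. Efficient learning is governed by the numerical rank, which depends on the precision of a single weight. The first statement is unconditional. The second rests on the worst-case hardness of lattice problems.

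Theorem 1 does not determine the capacity at a bounded number of bits per pattern, such as the value near 0.94 estimated in [8] for binary weights and orthogonal patterns. Theorem 2(b) needs a condition number that grows with $N$. Both restrictions would be worth removing.

## Appendix A. Proof of Proposition 1

We first find many approximate solutions, and then remove their errors by a sequence of small random rotations. Correction in stages goes back to Kim and Roche [21], and the use of Sudakov's inequality in perceptron problems to Talagrand [22].

Take $\kappa$ from Lemma 1 and put $s=\kappa/1000$. Constants in this appendix depend only on $s$. Call a finite set $T\subset\mathbb R^p$ *$(h,\zeta)$-good* if its points are at mutual distance at least $s\sqrt p$, and every $\Delta\in T$ satisfies

$$
|\Delta|\le2\sqrt p,\qquad |(h\mathbf 1-\Delta)_+|\le\zeta\sqrt p .
$$

**Lemma 2.** *There are $C_1$ and $\zeta_0>0$ such that, for $1/p\le\zeta\le\zeta_0$, some random orthogonal matrix $\Omega$, whose law depends only on $p$ and $\zeta$, has the following property. If $T$ is $(h,\zeta)$-good and $|T|\ge e^{p/2}$, then with probability at least $1-C_1\sqrt\zeta$ the set $\Omega T$ contains an $(h-4\zeta^{1/4},\zeta/2)$-good subset of size at least $|T|e^{-C_1\sqrt\zeta\,p}$.*

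*Proof. Step 1: a common deficit.* For $\Delta\in T$, round each coordinate of $(h\mathbf 1-\Delta)_+$ down to a multiple of $\zeta^{1/4}$. Dividing by $\zeta^{1/4}$ gives a nonnegative integer vector. Its coordinate sum is at most its squared norm, hence at most $m=\lfloor\zeta^{3/2}p\rfloor$. The number of such vectors is

$$
\binom{p+m}{m}\le e^{2\sqrt{mp}}\le e^{2\zeta^{3/4}p}.
$$

Let $v$ be the most frequent rounded vector, and write $v=|v|\hat v$ with a unit vector $\hat v\ge0$. Divide $[-2\sqrt p,2\sqrt p]$ into at most $9/s$ intervals of length at most $s\sqrt p/2$. Among the points that give $v$, keep those for which $\langle\hat v,\Delta\rangle$ lies in the most frequent interval. We obtain a set $T_1$ with $|T_1|\ge(s/9)e^{-2\zeta^{3/4}p}|T|$ and

$$
|v|\le\zeta\sqrt p,\qquad \Delta+v\ge(h-\zeta^{1/4})\mathbf 1\quad(\Delta\in T_1). \tag{A.1}
$$

The projections of $T_1$ onto $\hat v^\perp$ are at mutual distance at least $s\sqrt p/2$.

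*Step 2: the rotation.* Take a block diagonal matrix with $\lfloor p/2\rfloor$ blocks $\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$, and one zero entry if $p$ is odd. Let $J$ be its conjugate by a Haar matrix. Put $\Omega=e^{\vartheta J}$, where $\vartheta=\arcsin\zeta^{3/4}$. Then

$$
\|\Omega-I-\zeta^{3/4}J\|=1-\cos\vartheta\le\zeta^{3/2}. \tag{A.2}
$$

Let $u=J^{\rm T}\hat v$. Its direction $\hat u$ is uniform in $\hat v^\perp$. If $p$ is even, then $|u|=1$. If $p$ is odd, then $\mathbb E(1-|u|^2)=1/p$. In both cases $|u|\ge1/2$ except with probability $2/p\le2\zeta$.

Let $P$ be the projection onto $\{\hat v,u\}^\perp$. Since $PJ\hat v=0$,

$$
J\Delta=\langle u,\Delta\rangle\hat v+\xi_1+\xi_2+\xi_3, \tag{A.3}
$$

where

$$
\xi_1=\langle\hat u,J\Delta\rangle\hat u,\qquad \xi_2=\langle\hat u,\Delta\rangle PJ\hat u,\qquad \xi_3=PJP\Delta .
$$

*Step 3: selection.* Split $T_1$ into groups of size $\ell=\lceil\exp(C_2\sqrt\zeta\,p)\rceil$, discarding at most half of the points. This is possible if $\zeta_0$ is small in terms of $C_2$.

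Sudakov's inequality [23] states that $\ell$ vectors at mutual distance at least $\varrho$ satisfy $\mathbb E\max_x\langle g,x\rangle\ge c\varrho\sqrt{\ln\ell}$. Thus the maximum of $\langle\hat u,\Delta\rangle$ over a group has mean at least $c'\sqrt{\ln\ell}$. It is a $2\sqrt p$-Lipschitz function of $\hat u$. If $C_2$ is large, concentration on the sphere shows that it exceeds $2\zeta^{1/4}\sqrt p$ except with probability $2e^{-\sqrt\zeta\,p}\le2\sqrt\zeta$.

By Markov's inequality, at least half of the groups have this property, except with probability $4\sqrt\zeta$. If also $|u|\ge1/2$, the set

$$
T_2=\{\Delta\in T_1:\ \zeta^{3/4}\langle u,\Delta\rangle\ge|v|\}
$$

has at least $|T_1|/(4\ell)$ elements. This set is determined by $u$.

*Step 4: the remaining terms.* Let $x$ be a random vector with $|x|\le2\sqrt p$ that is isotropic in a subspace of dimension at least $p-3$. Then $\mathbb E\sum_\mu x_\mu^4\le Cp$. For the cube $\mathcal C=[-\zeta^{1/4},\zeta^{1/4}]^p$, it follows that

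$$
\mathbb E\,{\rm dist}(\zeta^{3/4}x,\mathcal C)^2\le\zeta^{3-1/2}\,\mathbb E\sum_\mu x_\mu^4\le C\zeta^{5/2}p .
$$

The distance therefore exceeds $\zeta\sqrt p/8$ with probability $O(\sqrt\zeta)$.

Applied to $x=2\sqrt p\,\hat u$, this bound controls $\xi_1$ for all $\Delta$ at once. Given $u$, the law of $J$ is invariant under conjugation by orthogonal maps that fix $\hat v$ and $u$. Hence $\xi_2$ is conditionally isotropic in $\{\hat v,u\}^\perp$. By antisymmetry, $\xi_3$ is orthogonal to $\Delta$, so it is conditionally isotropic in $\{\hat v,u,\Delta\}^\perp$. The bound thus applies to both, conditionally on $u$.

By Markov's inequality, except with probability $O(\sqrt\zeta)$, at least half of the points of $T_2$ have all three vectors $\zeta^{3/4}\xi_i$ within distance $\zeta\sqrt p/8$ of $\mathcal C$. For these points, (A.1)–(A.3) and $\hat v\ge0$ give

$$
\big|\big((h-4\zeta^{1/4})\mathbf 1-\Omega\Delta\big)_+\big|\le\big(\tfrac38\zeta+2\zeta^{3/2}\big)\sqrt p\le\tfrac12\zeta\sqrt p .
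$$

Norms and distances are preserved by $\Omega$. The number of points retained is at least $|T_1|/(8\ell)\ge|T|e^{-C_1\sqrt\zeta\,p}$. $\square$

*Proof of Proposition 1.* By Lemma 1(b), with probability $1-o(1)$ the subspace $\mathcal E=O\mathbb R^k$ contains a point $\Delta^*\ge\kappa\mathbf 1$ of norm at most $\sqrt p$. Vaaler's theorem [24] states that every central section of the unit cube has volume at least 1. Hence

$$
\Delta^*+\big(\mathcal E\cap[-\kappa/2,\kappa/2]^p\big)
$$

has $k$-dimensional volume at least $\kappa^k$. A ball of radius $3s\sqrt p$ in $\mathcal E$ has volume at most $(18s)^k$. The displayed set therefore contains a $3s\sqrt p$-separated set $T_0$ of at least $e^{4k}\ge e^{2p}$ points. Choose $T_0$ as a function of $\mathcal E$ alone.

Given $\mathcal E$, each $O^{\rm T}\Delta$ with $\Delta\in T_0$ has uniform direction in $\mathbb R^k$ and norm at most $\frac32\sqrt p$. Since $S$ is a cone and $\mathbb E|g|\ge\sqrt p/2$, the hypothesis gives

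$$
\mathbb E\big[{\rm dist}(\Delta,OS)\,\big|\,\mathcal E\big]\le3\eta\sqrt p .
$$

Except with probability $6\sqrt\eta$, at least half of the points of $T_0$ are therefore at distance less than $\sqrt{\eta p}$ from $OS$. Replace them by their nearest points in $OS$. If $\sqrt\eta\le s$, this yields a $(\kappa/2,\sqrt\eta)$-good subset of $OS$ of size at least $e^p$.

Now apply Lemma 2 successively with $\zeta_i=2^{-i}\sqrt\eta$, for as long as $\zeta_i\ge1/p$. Use rotations $\Omega_i$ independent of each other and of $O$. The losses form geometric series:

- the total failure probability is $O(\eta^{1/4})$;
- the logarithm of the size decreases by $O(\eta^{1/4}p)$;
- the level $h$ decreases by $O(\eta^{1/8})$.

For small $\eta$ these are at most $\epsilon/2$, $p/2$ and $\kappa/4$, respectively, so the lemma is applicable at every stage.

Let $O'$ be the product of the rotations with $O$. At the end, $O'S$ contains a point $\Delta$ with $|(\frac\kappa4\mathbf 1-\Delta)_+|<p^{-1/2}$. For large $p$ this implies $\Delta>0$. Since $O'$ is again Haar distributed, the proposition follows. $\square$

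## Appendix B. Proof of Proposition 2

Let $\varphi_t$ be the density of the centered Gaussian law with covariance $t^2I$.

**Lemma 3.** *Let $\mu$ be a nonzero finite measure on a cone $S\subset\mathbb R^n$, and put $f=\mu*\varphi_t$, where $t^2n\ge1$. If a standard Gaussian vector $g$ satisfies*

$$
\mathbb Ef(g)^2\le e^{t^2n}\big(\mathbb Ef(g)\big)^2,
$$

*then $\mathbb E\,{\rm dist}(g,S)\le4t\sqrt n$.*

*Proof.* After normalization, $f\varphi_1$ is a mixture of Gaussian densities with covariance at most $t^2I$. Their centers are the points $x/(1+t^2)$ with $x\in S$, and these belong to $S$. The mixture thus gives mass at least $3/4$ to $\mathcal N=\{z:{\rm dist}(z,S)\le2t\sqrt n\}$. By the Cauchy–Schwarz inequality, $\mathbb P(g\in\mathcal N)\ge\frac9{16}e^{-t^2n}$. If the expected distance exceeded $4t\sqrt n$, Gaussian concentration would give $\mathbb P(g\in\mathcal N)\le e^{-2t^2n}$, a contradiction. $\square$

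We distinguish two cases according to a small constant $\epsilon'=\epsilon'(\eta,\epsilon)$, which is fixed in the first case. The constant $C'$ is chosen last.

### B.1. The case $n\le\epsilon'N$

Put $t=\eta/6$. Order the $a_j$ decreasingly and multiply them all by $2/t$. This changes neither the law of $S'$ nor the claim.

*A Gaussian model.* Let $G$ be an $n\times N$ standard Gaussian matrix. Let $w,w'$ be independent and uniform on $\Sigma^N\setminus\{0\}$, with directions $\hat w,\hat w'$ and overlap $q=\langle\hat w,\hat w'\rangle$. Given $G$, let $\mu$ be the law of $AG\hat w$, and let $S_G$ be the cone generated by its support. Put $f=\mu*\varphi_t$ and $Y=\mathbb E_gf(g)$. Define

$$
f_0=\prod_j\big(2\pi(a_j^2+t^2)\big)^{-1/2},\qquad f_1=\prod_j\big(2\pi(a_j^2+t^2+1)\big)^{-1/2},
$$

$$
\mathcal J=\mathbb E\prod_j(1-\rho_j^2q^2)^{-1/2},\qquad \rho_j=\frac{a_j^2}{a_j^2+t^2}.
$$

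For fixed $z$, the expectation $\mathbb E_Gf(z)^2$ is an average, over $w$ and $w'$, of centered Gaussian densities evaluated at $(z,z)$. In coordinate $j$, the two variances are $a_j^2+t^2$ and the correlation is $\rho_jq$. Such a density is largest at the origin. The moments of $Y=\int\varphi_{\sqrt{1+t^2}}\,d\mu$ are computed in the same way, with $t^2+1$ in place of $t^2$. Hence

$$
\mathbb E_G\mathbb E_gf(g)^2\le f_0^2\mathcal J,\qquad \mathbb E_GY=f_1,\qquad \mathbb E_GY^2\le f_1^2\mathcal J .
$$

Also $f_0^2/f_1^2\le\exp\sum_ja_j^{-2}\le e^{t^2n/4}$.

We show below that $\mathcal J\le1+\epsilon/16$. Chebyshev's and Markov's inequalities then give $Y\ge f_1/2$ and $\mathbb E_gf(g)^2\le8f_0^2/\epsilon$, with probability at least $1-\epsilon/2$. For large $n$, Lemma 3 yields

$$
\mathbb E_g\,{\rm dist}(g,S_G)\le4t\sqrt n. \tag{B.1}
$$

*The bound on $\mathcal J$.* Put $\psi=\sqrt{1-q^2}$. The product in $\mathcal J$ is at most $\psi^{-n}$. It is also at most $\prod_j(2a_j/t)$, which by (2) is at most $M^{(1-\epsilon)N}$ if $C'\ge\log(4/t^2)$.

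We need two estimates for $\psi$. In both we fix $w'$ and let $w$ be uniform on $\Sigma^N$; excluding $w=0$ costs at most a factor 2.

First, $\mathbb Ew_i^2\ge L^2/3$. Hoeffding's inequality bounds $\mathbb P(|w|^2\le NL^2/4)$ by $e^{-N/72}$, and $\mathbb P(|\langle w,\hat w'\rangle|\ge uL\sqrt N/2)$ by $2e^{-Nu^2/8}$. Thus, for $0<x\le1$,

$$
\mathbb P(\psi\le x)\le6e^{-N(1-x^2)/72}. \tag{B.2}
$$

Second, if $\psi\le x$, then $w$ is within $xL\sqrt N$ of the segment $[-L\sqrt N,L\sqrt N]\,\hat w'$. It therefore lies in one of at most $2/x$ fixed balls of radius $2xL\sqrt N$. For all real $c$ and $\lambda>0$, we have $\sum_{i\in\mathbb Z}e^{-\lambda(i-c)^2}\le1+\sqrt{\pi/\lambda}$. Apply the exponential Markov inequality to each ball, with $\lambda=\epsilon_1/(2xL)^2$ and $\epsilon_1=\epsilon/8$. Since $2L\le M$, this gives

$$
\mathbb P(\psi\le x)\le\frac4x\Big[e^{\epsilon_1}\Big(\frac1M+x\sqrt{\pi/\epsilon_1}\Big)\Big]^N. \tag{B.3}
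$$

Let $x_0=\epsilon_1^{3/2}/(\sqrt\pi M)$. By (B.3), the event $\psi\le x_0$ contributes to $\mathcal J$ at most

$$
C_\epsilon\,e^{\epsilon N/4}M^{1-\epsilon N}.
$$

This tends to zero as $N\to\infty$, uniformly in $M\ge2$.

For $x\ge x_0$, the right side of (B.3) is at most $4x^{-1}(C_3x)^N$, where $C_3=C_3(\epsilon)>1$. We use this bound for $x\le C_3^{-2}$, and (B.2) for larger $x$. Together they give $\mathbb P(\psi\le x)\le6x^{c_3N}$ on $[x_0,1]$, for some $c_3=c_3(\epsilon)>0$. Hence

$$
\mathbb E[\psi^{-n};\,\psi>x_0]\le1+\int_{x_0}^1nx^{-n-1}\,6x^{c_3N}dx\le1+\frac{6n}{c_3N-n}.
$$

This proves $\mathcal J\le1+\epsilon/16$ for small $\epsilon'$ and large $N$.

*Return to the Haar matrix.* Gram–Schmidt orthogonalization gives $G=\sqrt N\,\Gamma V_n$, with $\Gamma$ lower triangular. Thus $S_G=HS'$, where $H=A\Gamma A^{-1}$.

Because the $a_j$ decrease, the entries of $H$ below the diagonal are independent centered Gaussians of variance at most $1/N$. By comparison with a full Gaussian matrix, this part of $H$ has expected norm at most $2\sqrt{n/N}$. On the diagonal, $N\Gamma_{jj}^2$ is chi-squared with $N-j+1$ degrees of freedom, so

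$$
\mathbb E\max_j|\Gamma_{jj}-1|\le n/N+\sqrt{2n/N}.
$$

For small $\epsilon'$, we therefore have $\|H-I\|\le t$, and hence $\|H^{-1}-I\|\le2t$, with probability at least $1-\epsilon/2$.

The point of $S_G$ nearest to $g$ has norm at most $|g|$. Applying $H^{-1}$ moves it by at most $2t|g|$, to a point of $S'$. With (B.1), this gives $\mathbb E_g\,{\rm dist}(g,S')\le6t\sqrt n=\eta\sqrt n$.

### B.2. The case $n>\epsilon'N$

Extend $A$ to an $N\times N$ matrix by setting $a_j=1$ for $j>n$, and put $t=\eta\sqrt{\epsilon'}/4$. Projection onto $\mathbb R^n$ does not increase distances. It therefore suffices to verify the hypothesis of Lemma 3 in $\mathbb R^N$ for the cone generated by $AV\Sigma^N$. By (2),

$$
1\le\det A\le\big(M2^{-C'\epsilon'}\big)^N. \tag{B.4}
$$

For large $C'$ this forces $M>2$, so $\Sigma=\{-L,\dots,L\}$. We use Poisson summation, as in [18, 19].

Put $\sigma=t^2L/8$ and $B=AV/\sigma$. Define

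$$
\phi(x)=\prod_i(1-|x_i|/L)_+,\qquad \mu=\sum_{w\in\mathbb Z^N}\phi(w)\,\delta_{Bw},\qquad f=\mu*\varphi_t .
$$

The measure $\mu$ is supported on the required cone. Since $\phi\le1$, Poisson summation gives

$$
\sup f\le\frac{\Theta}{|\det B|},\qquad \Theta=\sum_{v\in\mathbb Z^N}\exp\big(-2\pi^2t^2\sigma^2|A^{-1}Vv|^2\big).
$$

For a lower bound, note that $\phi(x)\varphi_{\sqrt{1+t^2}}(Bx)$ is continuous, has compact support and has a nonnegative Fourier transform. Its sum over $\mathbb Z^N$, which equals $\mathbb E_gf(g)$, is therefore at least its integral:

$$
\mathbb E_gf(g)\ge\frac{\mathbb E\phi(\xi)}{|\det B|}.
$$

Here $\xi$ is a centered Gaussian vector whose coordinates have variance at most $2\sigma^2$. Šidák's inequality [25] states that $\mathbb P(|\xi_i|\le c_i\text{ for all }i)\ge\prod_i\mathbb P(|\xi_i|\le c_i)$. Averaging over independent $c_i$, uniform in $[0,L]$, gives

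$$
\mathbb E\phi(\xi)\ge(1-2\sigma/L)^N\ge e^{-t^2N/2}.
$$

Consequently,

$$
\frac{\mathbb E_gf(g)^2}{(\mathbb E_gf(g))^2}\le\frac{\sup f}{\mathbb E_gf(g)}\le\Theta\,e^{t^2N/2}. \tag{B.5}
$$

It remains to bound $\Theta$. For any $\lambda>0$, the number of integer vectors with $|v|<\varrho_0\sqrt N$ is at most $\big(e^{\lambda\varrho_0^2}\sum_{i\in\mathbb Z}e^{-\lambda i^2}\big)^N$. Choosing $\lambda$ large and then $\varrho_0=\varrho_0(t)$ small makes this at most $e^{t^2N/4}$. By (5), the other vectors contribute to $\mathbb E\Theta$ at most

$$
\Big(1+\frac1{2\varrho_0}\Big)^N\frac{\det A}{(\sqrt{2\pi}\,t\sigma)^N}.
$$

Since $\sigma\ge t^2M/24$, this is at most 1 by (B.4) when $C'$ is large.

Markov's inequality now gives $\Theta\le e^{t^2N/2}$, except with probability $2e^{-t^2N/4}\le\epsilon$. By (B.5) and Lemma 3, the expected distance is at most $4t\sqrt N\le\eta\sqrt n$. This completes the proof. $\square$

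## References

[1] Cover T M 1965 *IEEE Trans. Electron. Comput.* **14** 326

[2] Gardner E 1988 *J. Phys. A* **21** 257

[3] Krauth W and Mézard M 1989 *J. Physique* **50** 3057

[4] Ding J and Sun N 2018 Capacity lower bound for the Ising perceptron, arXiv:1809.07742

[5] Huang B 2024 Capacity threshold for the Ising perceptron, arXiv:2404.18902

[6] Shmalo Y 2026 The storage capacity of the Ising perceptron: verification of the outstanding numerical conditions, arXiv:2607.11010

[7] Gutfreund H and Stein Y 1990 *J. Phys. A* **23** 2613

[8] Shinzato T and Kabashima Y 2007 Perceptron capacity revisited: classification ability for correlated patterns, arXiv:0712.4050

[9] OpenAI 2026 The spherical perceptron with bi-orthogonally invariant disorder, preprint, github.com/openai/math

[10] Cover T M and Thomas J A 2006 *Elements of Information Theory* 2nd edn (Wiley) chapter 10

[11] Harbuzova A, Ordentlich O and Polyanskiy Y 2026 Price of metric universality in vector quantization is at most 0.11 bit, arXiv:2602.05790

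[12] Lifar E, Savkin S, Ordentlich O and Polyanskiy Y 2026 WaterSIC: information-theoretically (near) optimal linear layer quantization, arXiv:2603.04956

[13] Turner P, Meka R and Rigollet P 2020 Balancing Gaussian vectors in high dimension, *Proc. 33rd Conference on Learning Theory*

[14] Vafa N and Vaikuntanathan V 2025 Symmetric perceptrons, number partitioning and lattices, arXiv:2501.16517

[15] Bogdanov A, Rosen A, Vafa N and Vaikuntanathan V 2025 Adaptive robustness of hypergrid Johnson–Lindenstrauss, preprint

[16] Gordon Y 1988 *Geometric Aspects of Functional Analysis* (Lecture Notes in Mathematics 1317) p 84

[17] Peikert C 2016 A decade of lattice cryptography, *Found. Trends Theor. Comput. Sci.* **10** 283

[18] Ajtai M 1996 *Proc. 28th ACM Symposium on Theory of Computing* p 99; Micciancio D and Regev O 2007 *SIAM J. Comput.* **37** 267

[19] Banaszczyk W 1993 *Math. Ann.* **296** 625

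[20] Babai L 1986 *Combinatorica* **6** 1

[21] Kim J H and Roche J R 1998 *J. Comput. Syst. Sci.* **56** 223

[22] Talagrand M 1999 *Random Struct. Algorithms* **15** 436

[23] Ledoux M and Talagrand M 1991 *Probability in Banach Spaces* (Springer)

[24] Vaaler J D 1979 *Pacific J. Math.* **83** 543

[25] Šidák Z 1967 *J. Am. Stat. Assoc.* **62** 626
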